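# Sharp Mistake Exponents for Online Multilabel Classification in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data, the passive-aggressive multilabel algorithm PAML of Zhai and Wang makes at most $2F^2$ mistakes, where $F=R\|\boldsymbol U\|_F$. We show that the exponent 2 can be lowered in every fixed dimension $d\ge2$, however many labels there are. With $L$ labels, at most $k$ of them relevant to each instance, the optimal number of mistakes is
$$\min\Big\{L,\ F^{\frac{2d}{d+4}},\ k^{\frac{8}{d(d+2)}}F^{\frac{2(d-2)}{d+2}}\Big\}$$
up to a factor $F^{o(1)}$, uniformly in $k$ and $L$. The upper bound uses a computationally inefficient learner, which also handles nonseparable data. On separable data, a polynomial-time learner attains the optimal rate when $k$ is bounded and when $k$ is unrestricted.

CONTENTS

I. Introduction
II. Derivation of the WMML update
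III. Derivation of the CPML update
IV. Detailed proof for the geometric lemmas
V. Detailed proof for the theorems
VI. Exponents in different parameter settings

## I. INTRODUCTION

At round $t$ the learner sees $\boldsymbol x_t\in\mathbb R^d$ with $\|\boldsymbol x_t\|\le R$, predicts $\hat Y_t$, and receives $Y_t\subseteq\mathcal Y=\{1,\dots,L\}$. Let $M$ be the number of rounds with $\hat Y_t\ne Y_t$. Put $y_{t,i}=1$ for $i\in Y_t$ and $y_{t,i}=-1$ otherwise.

A comparator $\boldsymbol U=[\boldsymbol u^{(1)},\dots,\boldsymbol u^{(L+1)}]$ consists of $L$ label predictors and a threshold predictor. Its losses are
$$\ell^*_{t,1}=\max_{i\in Y_t}\big[1-\boldsymbol x_t^\top(\boldsymbol u^{(i)}-\boldsymbol u^{(L+1)})\big]_+,\qquad \ell^*_{t,2}=\max_{i\notin Y_t}\big[1+\boldsymbol x_t^\top(\boldsymbol u^{(i)}-\boldsymbol u^{(L+1)})\big]_+,$$
where an empty maximum is zero. A round is *clean* if both losses vanish. Let $E(\boldsymbol U)$ count the other rounds.

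Building on [2], Zhai and Wang [1, Theorem 1] proved that the losses of PAML satisfy $M\le\sum_t(\ell_{t,1}+\ell_{t,2})^2\le2R^2\|\boldsymbol U\|_F^2$ when $E(\boldsymbol U)=0$. Their nonseparable bounds, and the first-order regret bound of [3], also involve $\|\boldsymbol U\|_F^2$. Cutting-plane learners [4], [5] depend logarithmically on the margin, but their bounds grow at least linearly with the number of labels. We know of no earlier multilabel bound that is subquadratic in $R\|\boldsymbol U\|_F$ uniformly in $L$.

For fixed $d\ge2$, the correct rate is
$$\Gamma(F,k,L)=\min\Big\{L,\ F^{\frac{2d}{d+4}},\ k^{\frac{8}{d(d+2)}}F^{\frac{2(d-2)}{d+2}}\Big\},$$
where $F=\max\{1,R\|\boldsymbol U\|_F\}$ and $k\ge1$ bounds every $|Y_t|$.

- Theorem 1 gives an inefficient learner, WMML, with $M\le8E(\boldsymbol U)+C_{d,\varepsilon}F^\varepsilon\Gamma$ for every $\varepsilon>0$.
- Theorem 2 gives a polynomial-time learner, CPML, for separable data. Its bound has $k^{4/(d+2)}$ in place of $k^{8/(d(d+2))}$.
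- Theorem 3 shows that, for large $F$, every learner can be forced to make $c_d\Gamma$ expected mistakes on separable data.

Our analysis turns mistakes into incident point–hyperplane pairs. Cohen, Pohoata and Zakharov [6] proved that the unit square holds at most $\delta^{-3/2-o(1)}$ incident point–line pairs in which each point is $\delta$-far from all other lines. Pohoata [7] showed that this exponent is sharp. We need a version for hyperplanes that avoid only *earlier* points, and prove it in full. The scheme of that proof comes from [6]: rescaling, regularization, a high–low inequality, and reduction to a Lipschitz function.

To obtain the dependence on $k$, we split the labels by their largest score. Few labels reach a large score, and the others produce incidences only near a convex surface. This step uses ideas from convex approximation [8], [9] and Minty's parametrization [10].

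Both learners know $R$, so we rescale to $R=1$. Neither knows $F$, $k$ or $T$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $d$ and $\varepsilon$.

## II. DERIVATION OF THE WMML UPDATE

We first define an expert for each finite binary string $\pi$. The expert begins by reading from $\pi$ two integers $B,H$, a rational vector $\boldsymbol c$, and a finite list $\hat X$ of rational vectors. It forms the convex set
$$\mathcal K=\{\boldsymbol w:\ \|\boldsymbol w\|\le B,\ \ \hat{\boldsymbol x}^\top(\boldsymbol w-\boldsymbol c)\le H+1\ \text{ for all }\hat{\boldsymbol x}\in\hat X\}.$$
It keeps a set $S$ of stored rounds, initially empty, and predicts label $i$ as relevant when $\boldsymbol x_t^\top(\boldsymbol w^{(i)}-\boldsymbol c)>0$. Until label $i$ has been *revealed*, $\boldsymbol w^{(i)}$ is the least-norm point of $\mathcal K$ satisfying
$$y_{s,i}\,\boldsymbol x_s^\top(\boldsymbol w-\boldsymbol c)\ge1\qquad\text{for all }s\in S.\tag{1}$$
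If no such point exists, the label is predicted as irrelevant.

After a mistake the expert reads one bit.

1) If the bit is 0, it changes nothing.
2) If the bit is 1, it adds the round to $S$ and reveals the smallest wrongly predicted label $i$. That is, it reads a vector from $\pi$ and uses it as $\boldsymbol w^{(i)}$ from then on.

An expert whose read fails predicts $\varnothing$ thereafter.

WMML applies weighted majority [11] to these experts, with a separate vote on each label. Expert $\pi$ starts with weight $2^{-2|\pi|-1}$, which is halved whenever its predicted set is wrong. The initial weights sum to one, and each mistake of WMML multiplies their sum by at most $3/4$. If expert $\pi$ makes $M_\pi$ mistakes, we therefore have
$$M\le\tfrac52\,(M_\pi+2|\pi|+1).\tag{2}$$

## III. DERIVATION OF THE CPML UPDATE

Here the data are separable. We use the following property of the central-cut ellipsoid method [12]. Start it from the ball of radius $4G$ about the origin, where $G\ge1$. If all cuts retain a fixed ball of radius $1/2$ inside this ball, then there are at most $Q=O(\log2G)$ cuts.

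An *ellipsoid classifier* for label $i$ predicts with the current center and cuts with normal $y_{t,i}\boldsymbol x_t$ when given a mistake [4]. If $G\ge\|\boldsymbol U\|_F$, it retains the ball of radius $1/2$ about $\boldsymbol u^{(i)}-\boldsymbol u^{(L+1)}$.

CPML runs PAML and the following two learners in parallel. It follows whichever has made the fewest mistakes so far, so its count is at most three times the smallest count, plus two.

1) *CP-I* works in phases $G=1,2,4,\dots$, each started afresh. It keeps a set $S$ of stored rounds and a threshold vector $\boldsymbol c$, which is the center of an ellipsoid run. For each $i$, let $\boldsymbol w^{(i)}$ be the least-norm solution of (1) in $\mathbb R^d$. A *promoted* label is predicted by its own ellipsoid classifier, and any other label by $\boldsymbol w^{(i)}-\boldsymbol c$.

   After a mistake, CP-I stores the round and selects one wrong label. If that label is already promoted, its classifier makes a cut. Otherwise the label is promoted.

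   Next consider $\Psi(\boldsymbol c)=\sum_{i\le L}\|\boldsymbol w^{(i)}\|^2$. It is a sum of squared distances from $-\boldsymbol c$ to convex sets, so it is convex with gradient $2\sum_i\boldsymbol w^{(i)}$. While $\Psi(\boldsymbol c)>4G^2$, CP-I cuts with this gradient, retaining $\{\Psi\le4G^2\}$, and updates $\boldsymbol c$. The phase ends if this gradient vanishes or some run needs more than $Q$ cuts.

2) *CP-II* predicts each label as irrelevant until it first occurs. It then gives that label an ellipsoid classifier with $G=1$, restarting it with $G$ doubled whenever it needs more than $Q$ cuts.

For fixed $d$, all steps take polynomially many arithmetic operations in $L$, $T$ and $\log 2F$.

## IV. DETAILED PROOF FOR THE GEOMETRIC LEMMAS

A *configuration* is a finite sequence of triples $(p_t,q_t,z_t)\in\mathbb R^{d-2}\times\mathbb R^{d-2}\times\mathbb R$ with coordinates $O(1)$. Put $z_t^*=z_t-q_t\cdot p_t$ and
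$$\Delta(s,t)=z_s-z_t-q_t\cdot(p_s-p_t)=z_s-z_t^*-p_s\cdot q_t.$$
Then
$$\Delta(s,t)+\Delta(t,s)=(p_s-p_t)\cdot(q_s-q_t).\tag{3}$$
For $0<\delta\le1$, the configuration is *$\delta$-separated* if $|\Delta(s,t)|\ge\delta$ whenever $s<t$. Its length is then $O(\delta^{-2d})$ by packing. For any index $r$ and $\alpha,\beta>0$, the rescaling
$$(p_t,q_t,z_t)\mapsto\Big(\frac{p_t-p_r}{\alpha},\ \frac{q_t-q_r}{\beta},\ \frac{\Delta(t,r)}{\alpha\beta}\Big)\tag{4}$$
divides $\Delta$ by $\alpha\beta$.

Write $\xi_t=(p_t,z_t)$ and $\zeta_t=(q_t,z_t^*)$. Let $\mu(\sigma)$ be the largest number of indices whose $\xi_t$ lie in one axis-parallel cube of side $\sigma$. Define $\mu^*(\sigma)$ likewise for $\zeta_t$.

**Lemma 1.** *Fix $C_1\ge1$ depending only on $d$. For a $\delta$-separated configuration of length $n$ and $\delta\le\rho\le1$,*
$$\#\{s\le t:|\Delta(s,t)|\le C_1\rho\}\lesssim\rho n\log^2(2/\delta)\max_{\delta\le\sigma\le1}\min\{1,\rho/\sigma\}\,\sigma^{-d/2}\sqrt{\mu(\sigma)\mu^*(\sigma)}.$$

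*Proof.* The term $\sigma=\rho$ accounts for the $n$ diagonal pairs. Take a smooth $\varphi\ge0$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Put $\rho_1=2C_1\rho$, $e(r)=e^{2\pi ir}$, and $\omega(\lambda)=\hat\varphi(\rho_1\lambda)-\hat\varphi(\delta\lambda)$. Since $\varphi(\Delta(s,t)/\delta)=0$ for $s<t$, the number of off-diagonal pairs is at most
$$\rho_1\int\omega(\lambda)\sum_{s<t}e(\lambda\Delta(s,t))\,d\lambda,\qquad\text{where }|\omega(\lambda)|\lesssim\min\{\rho|\lambda|,1,(\delta|\lambda|)^{-d}\}.$$
The range $|\lambda|\le1$ contributes $O(\rho n^2)$ to the integral. The term $\sigma=1$ covers this, because $n\lesssim\mu(1),\mu^*(1)$.

For $\sigma=2^{-j}$ with $j\ge1$, let $\omega_\sigma$ be the restriction of $\omega$ to $1/(2\sigma)<|\lambda|\le1/\sigma$. Define
$$K(\xi,\zeta)=\int\omega_\sigma(\lambda)\,e\big(\lambda(z-z^*-p\cdot q)\big)\,d\lambda.$$
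This kernel maps $g\in L^2(\mathbb R^{d-1})$ to $\int\omega_\sigma(\lambda)e(\lambda z)\hat g(\lambda p,\lambda)\,d\lambda$. By Plancherel's theorem, its operator norm is $\lesssim\sigma^{(d-2)/2}\|\omega_\sigma\|_\infty$.

On bounded sets the same bound holds for $\sigma^{|\gamma|+|\gamma'|}\partial_\xi^\gamma\partial_\zeta^{\gamma'}K$, where $\gamma,\gamma'\in\{0,1\}^{d-1}$. Indeed, differentiation only introduces monomials in $p,q$ and powers of $\lambda$ of degree at most $|\gamma|+|\gamma'|$.

For index sets $I,J$, apply the identity
$$h(x)=\frac1\sigma\int_0^\sigma\big[h(x+r)-(\sigma-r)h'(x+r)\big]dr$$
in every coordinate of $K$. It expresses $\sum_{I\times J}K(\xi_s,\zeta_t)$ as $O(1)$ bilinear forms of these differentiated kernels. Each left argument is bounded pointwise by $\sigma^{1-d}\sum_{s\in I}\mathbf 1_{\xi_s+[0,\sigma]^{d-1}}$, so its squared $L^2$ norm is at most $\sigma^{1-d}\mu(\sigma)|I|$. The right arguments obey the analogous bound. Hence
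$$\Big|\sum_{I\times J}K(\xi_s,\zeta_t)\Big|\lesssim\|\omega_\sigma\|_\infty\,\sigma^{-d/2}\sqrt{|I||J|\,\mu(\sigma)\mu^*(\sigma)}.$$
Repeated bisection splits $\{s<t\}$ into rectangles $I\times J$ with $\sum\sqrt{|I||J|}\lesssim n\log2n\lesssim n\log(2/\delta)$.

Finally, sum over $\sigma$. There are $O(\log(2/\delta))$ terms with $\sigma\ge\delta$. The remaining terms are bounded by a geometric series dominated by the term $\sigma=\delta$. □

**Lemma 2.** *Let $g$ be Lipschitz on $\{a,b\ge0,\ a+b\le1\}$ and equal to a constant $g_0$ on $a+b=1$. At a point $(a,b)$, write $A(\eta)=\frac12[g(a+\eta,b)+g(a,b+\eta)]$. Suppose that, whenever $\eta>0$ and $a+b+2\eta\le1$,*
$$2A(\eta)-g(a+\eta,b+\eta)\le\max_{0\le\eta'\le1-a-b}\big\{A(\eta')-[\eta-\eta']_+\big\}.\tag{5}$$
*Then $g(0,0)\le g_0$.*

*Proof.* Suppose $g(0,0)>g_0+2\tau$ with $0<\tau<1$. Then $g+2\tau(a+b)$ attains its maximum off the line $a+b=1$. Move the origin to that point and subtract a constant. On a triangle $\{a,b\ge0,\ a+b\le m\}$ with $m>0$, we now have
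$$g(0,0)=0,\qquad g(a,b)\le-2\tau(a+b),$$
and (5) holds with $m$ in place of 1.

Put $h=g+\tau(a+b)$ and $\kappa=\tau m/3$. Call $(a,b)$ a *record* if $h(a+\eta,b+\eta)\le h(a,b)$ for all admissible $\eta\ge0$.

For every small $a_0>0$, the values of $h$ along the diagonal ray from $(a_0,0)$ start above $-\kappa/2$ and end at or below $-3\kappa$. For each value in $[-\kappa,-\kappa/2]$, the last point of the ray attaining it is a record. Since $h$ is Lipschitz, the closed set of records with $h\ge-\kappa$ meets each such ray in positive length. By the theorems of Fubini and Rademacher, this set contains an interior point $(a,b)$ where $g$ is differentiable.

At this point $a+b\le\kappa/\tau$, so $g(a,b)\ge-2\kappa$. By the record property, there is $\beta\ge\tau$ such that
$$A(\eta)=g(a,b)-\beta\eta+o(\eta),\qquad g(a+\eta,b+\eta)=g(a,b)-2\beta\eta+o(\eta).$$
Fix a sufficiently small $\eta>0$ and put $\lambda=g(a,b)-\tau\eta/2\ge-3\kappa$. The left side of (5) exceeds $\lambda$, while $A(\eta')-(\eta-\eta')\le\lambda$ for all $\eta'\le\eta$. Therefore $A^*=\max_{\eta'\ge\eta}A(\eta')$ exceeds $\lambda$.

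Let $\eta^*$ attain $A^*$. From $-3\kappa<A^*\le-2\tau(a+b+\eta^*)$ we get $a+b+2\eta^*<m$. Thus (5) applies at $\eta^*$, where its right side is at most $A^*$. This gives
$$g(a+\eta^*,b+\eta^*)\ge A^*>\lambda.$$
But the record property gives $g(a+\eta^*,b+\eta^*)\le g(a,b)-2\tau\eta^*<\lambda$, a contradiction. □

**Lemma 3.** *For every $\varepsilon>0$, a $\delta$-separated configuration has length $N\lesssim\delta^{-d/2-\varepsilon}$.*

*Proof.* Otherwise there are $\theta>d/2$ and configurations with $\delta\to0$ and $N\ge\delta^{-\theta}$.

1) *Metrics.* Let $\bar\Delta(s,t)=\frac12[\Delta(s,t)-\Delta(t,s)]$, so that
$$\bar\Delta(s,t)=z_s-z_t-\tfrac12(q_s+q_t)\cdot(p_s-p_t)=z_s^*-z_t^*+\tfrac12(q_s-q_t)\cdot(p_s+p_t).\tag{6}$$
For $a,b\in[0,1]$, define
$$D_{a,b}(s,t)=\max\Big\{\frac{\|p_s-p_t\|}{\delta^a},\ \frac{\|q_s-q_t\|}{\delta^b},\ \Big(\frac{|\bar\Delta(s,t)|}{\delta^{a+b}}\Big)^{1/2}\Big\}.$$
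This is nondecreasing in $a$ and $b$. It is a metric because
$$\bar\Delta(s,t)-\bar\Delta(s,r)-\bar\Delta(r,t)=\tfrac12\big[(q_r-q_t)\cdot(p_s-p_r)-(q_s-q_r)\cdot(p_r-p_t)\big].$$
Rescaling (4) with $\alpha=\delta^a$ and $\beta=\delta^b$ gives bounded coordinates to a $D_{a,b}$-ball of radius 2. Dividing these coordinates into small cubes yields the following *covering property*. For $a'\ge a$ and $b'\ge b$, the ball is a union of $O(\delta^{-2d(a'-a+b'-b)})$ sets of $D_{a',b'}$-diameter at most $1/2$.

2) *Regularization.* Take the grid of mesh $1/\lceil\log\log(1/\delta)\rceil$ in $[0,1]^2$, and let $J$ be its number of points. For each grid metric, assign the indices to nearest points of a maximal set with pairwise distances greater than $1/2$. The resulting parts have diameter at most 1. By the covering property, each unit ball meets $O(1)$ parts.

Put $\Lambda=(1+\log_2N)^J=\delta^{-o(1)}$. By pigeonholing, we can keep at least $N/\Lambda$ indices whose parts in the $j$th partition have original sizes in a common range $[m_j,2m_j)$, for every $j$. Now repeatedly empty any such part with fewer than $m_j/(2J\Lambda)$ remaining indices. The $j$th partition has at most $N/m_j$ such parts, so at least $N/(2\Lambda)$ indices survive. From now on we consider only survivors.

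At each grid point, all unit balls have the same size up to a factor $\delta^{-o(1)}$. Monotonicity and the covering property extend this uniformly to all $(a,b)$. They also show that the logarithm to base $1/\delta$ of the largest ball size is Lipschitz in $(a,b)$, up to an additive $o(1)$. By the Arzelà–Ascoli argument, along a subsequence there is a Lipschitz function $f$ such that, uniformly,
$$\text{every unit }D_{a,b}\text{-ball has size }\delta^{-f(a,b)+o(1)}.\tag{7}$$
We have $f(0,0)\ge\theta$. Also $f=0$ on $a+b=1$, since there a set of diameter at most $1/2$ has $|\Delta|<\delta$ and is a singleton.

3) *Counting near-incidences.* Fix $a,b\ge0$ and $\eta>0$ with $a+b+2\eta\le1$, and put $\rho=\delta^\eta$. Let $Z$ be a unit $D_{a,b}$-ball, rescaled by (4). It is $\delta^{1-a-b}$-separated. Group its indices into $\xi$-cells and into $\zeta$-cells using grids of side $\rho$. Let $n_1$ and $n_2$ be the numbers of occupied cells.

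For $r\in Z$, the unit $D_{a+\eta,b}$-ball about $r$ lies in the ball of radius 2 concentric with $Z$. By (6), its $\xi$-coordinates are within $O(\rho)$ of $\xi_r$. Choosing one $r$ in each occupied $\xi$-cell therefore gives balls of bounded overlap. The same argument applies to $\zeta$, and (7) gives
$$|Z|/n_1\ge\delta^{-f(a+\eta,b)+o(1)},\qquad |Z|/n_2\ge\delta^{-f(a,b+\eta)+o(1)}.$$

Fewer than $|Z|/4$ indices $r$ have fewer than $|Z|/(4n_1)$ indices $s\le r$ in their $\xi$-cell. Likewise, fewer than $|Z|/4$ have fewer than $|Z|/(4n_2)$ indices $t\ge r$ in their $\zeta$-cell. So there are at least $|Z|^3/(32n_1n_2)$ triples $s\le r\le t$ in which $s,r$ share a $\xi$-cell and $r,t$ share a $\zeta$-cell. Each has $|\Delta(s,t)|\lesssim\rho$, because $\Delta(r,r)=0$.

For fixed $(s,t)$, the possible indices $r$ have $p,q,z$ in ranges of length $O(\rho)$. After a further rescaling with $\alpha=\beta=\rho$, their $p,q$ are $O(1)$ and their $z$ is $O(1/\rho)$. They are thus covered by $O(1/\rho)$ unit $D_{a+\eta,b+\eta}$-balls. Consequently, the number of pairs $s\le t$ in $Z$ with $|\Delta(s,t)|\lesssim\rho$ is at least
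$$\rho|Z|\,\delta^{-f(a+\eta,b)-f(a,b+\eta)+f(a+\eta,b+\eta)+o(1)}.\tag{8}$$

4) *Comparison.* By (6), the indices of $Z$ whose $\xi$ lie in a cube of side $\delta^{\eta'}$ are covered by $O(1)$ unit $D_{a+\eta',b}$-balls. Hence $\mu(\delta^{\eta'})\le\delta^{-f(a+\eta',b)-o(1)}$, and similarly $\mu^*(\delta^{\eta'})\le\delta^{-f(a,b+\eta')-o(1)}$. Comparing (8) with Lemma 1 and letting $\delta\to0$ gives
$$\begin{aligned}&f(a+\eta,b)+f(a,b+\eta)-f(a+\eta,b+\eta)\\&\quad\le\max_{0\le\eta'\le1-a-b}\Big\{\frac{d\eta'+f(a+\eta',b)+f(a,b+\eta')}2-[\eta-\eta']_+\Big\}.\end{aligned}$$
This is (5) for $g=f+\frac d2(a+b)$. Lemma 2 yields $\theta\le g(0,0)\le d/2$, a contradiction. □

**Lemma 4.** *Let $1\le H\le B$ and $\boldsymbol c\in\mathbb R^d$. Put*
$$\mathcal X=\{\boldsymbol x:\|\boldsymbol x\|\le1,\ |\boldsymbol x^\top\boldsymbol c|\le B\},\qquad\mathcal V=\{\boldsymbol w-\boldsymbol c:\|\boldsymbol w\|\le B\},$$
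*and let $(\boldsymbol x_t,\boldsymbol v_t)\in\mathcal X\times\mathcal V$ for $t\le N$.*

1) *If $\boldsymbol x_t^\top\boldsymbol v_t=0$ for all $t$ and $|\boldsymbol x_s^\top\boldsymbol v_t|\ge1$ for $s<t$, then $N\lesssim B^{d/2+\varepsilon}$. If also $\boldsymbol x_s^\top\boldsymbol v_t\le7H$ for all $s,t$, then $N\lesssim HB^{(d-2)/2+\varepsilon}$.*
2) *If $\boldsymbol x_t^\top\boldsymbol v_t\ge H$ for all $t$, and each $s$ has at most $k$ indices $t$ with $\boldsymbol x_s^\top\boldsymbol v_t>0$, then $N\lesssim k(B/H)^{(d-2)/2}$.*
3) *Every finite $X\subset\mathcal X$ has a subset $X_0$ of size $\lesssim(B/H)^{(d-2)/2}\log2B$ such that any $\boldsymbol v\in\mathcal V$ with $\boldsymbol x^\top\boldsymbol v\le3H$ on $X_0$ has $\boldsymbol x^\top\boldsymbol v\le7H$ on $X$.*

*Proof.* Let $P$ stretch the direction of $\boldsymbol c$ by $\max\{1,\|\boldsymbol c\|/B\}$. Replacing $(\boldsymbol x,\boldsymbol v)$ by $(P\boldsymbol x/2,\,2P^{-1}\boldsymbol v)$ preserves the products $\boldsymbol x^\top\boldsymbol v$. So we may assume $\|\boldsymbol x\|\le1$ and $\|\boldsymbol v\|\le4B$.

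By compactness, pairs of nonzero orthogonal vectors fall into $O(1)$ *charts*. In each chart, a suitable orthonormal basis gives
$$\boldsymbol x_t=\lambda_t(1,z_t,p_t),\qquad\boldsymbol v_t=\nu_t(-z_t^*,1,-q_t),$$
with $\lambda_t\ge\|\boldsymbol x_t\|/2$ and $\nu_t\ge\|\boldsymbol v_t\|/2$. This defines a configuration with $\boldsymbol x_s^\top\boldsymbol v_t=\lambda_s\nu_t\Delta(s,t)$.

1) Drop the first and last pairs, so that $\|\boldsymbol x_t\|\ge1/(4B)$ and $\|\boldsymbol v_t\|\ge1$. Each chart is $1/(4B)$-separated, and Lemma 3 gives the first claim.

   For the second, split each chart into $O(\log^22B)$ classes by the dyadic sizes of $\lambda_t$ and $\nu_t$. In each class there is $\delta\gtrsim1/B$ such that $|\Delta(s,t)|\ge\delta$ for $s<t$, and $\Delta(s,t)\le\kappa:=28H\delta$ for all $s,t$.

   a) If $\kappa\ge1$, Lemma 3 bounds the class by $O(H^{d/2+\varepsilon})$.

   b) If $\kappa<1$, group the indices by the grid cube of side $\sqrt\kappa$ containing $p_t-q_t$. There are $O((B/H)^{(d-2)/2})$ groups. Within a group, (3) gives
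   $$\|p_s-p_t\|^2+\|q_s-q_t\|^2=\|(p_s-q_s)-(p_t-q_t)\|^2+2\Delta(s,t)+2\Delta(t,s)\lesssim\kappa.$$
   Using (3) again, $|\Delta(s,t)|\lesssim\kappa$. Rescaling with $\alpha=\beta=\sqrt\kappa$ turns the group into a $1/(28H)$-separated configuration, of length $O(H^{d/2+\varepsilon})$.

   In both cases a class has $O(H^{1+\varepsilon}B^{(d-2)/2})$ members. Adjusting $\varepsilon$ absorbs the logarithms.

2) Join $s\ne t$ if $\boldsymbol x_s^\top\boldsymbol v_t>0$ or $\boldsymbol x_t^\top\boldsymbol v_s>0$. This graph has at most $(k-1)N$ edges, so Turán's theorem gives an independent set of size at least $N/(2k)$. Normalize its points to unit length. Keep a constant fraction of them satisfying $\boldsymbol x_t^\top\boldsymbol e\ge1/2$ for one unit vector $\boldsymbol e$, and put
   $$\boldsymbol v_t'=\boldsymbol v_t-\frac{\boldsymbol x_t^\top\boldsymbol v_t}{\boldsymbol x_t^\top\boldsymbol e}\,\boldsymbol e.$$
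   Then $\|\boldsymbol v'_t\|\le12B$, $\boldsymbol x_t^\top\boldsymbol v_t'=0$, and $\boldsymbol x_s^\top\boldsymbol v_t'\le-H/2$ for $s\ne t$. Within a chart, (3) gives $(p_s-p_t)\cdot(q_s-q_t)\le-H/(12B)$. The bounded points $p_t-q_t\in\mathbb R^{d-2}$ are therefore at mutual distance $\gtrsim\sqrt{H/B}$. Packing proves the claim.

3) We use the Bronshteyn–Ivanov theorem [9]: a compact convex set of diameter $O(1)$ in $\mathbb R^{d-1}$ contains a polytope with $O(\eta^{-(d-2)/2})$ vertices within Hausdorff distance $\eta\le1$ of it.

   Points of norm at most $1/(4B)$ can be ignored. Group the others by the dyadic size of $\|\boldsymbol x\|_\infty$ and by a facet of $[-1,1]^d$ containing $\boldsymbol x/\|\boldsymbol x\|_\infty$. There are $O(\log2B)$ groups. In each, apply the theorem to the convex hull of the normalized points, with $\eta=H/(4B)$. By Carathéodory's theorem, every vertex is a convex combination of at most $d$ normalized points. Put the corresponding original points in $X_0$. Norms within a group differ by a factor at most 2, so $\boldsymbol x^\top\boldsymbol v\le2\cdot3H+4B\eta=7H$. □

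## V. DETAILED PROOF FOR THE THEOREMS

**Theorem 1.** *Fix $d\ge2$ and $\varepsilon>0$. Consider any examples $(\boldsymbol x_t,Y_t)$, $t\le T$, with $\boldsymbol x_t\in\mathbb R^d$, $\|\boldsymbol x_t\|\le R$ and $|Y_t|\le k$, where $k\ge1$. For every $\boldsymbol U\in\mathbb R^{d\times(L+1)}$, with $F=\max\{1,R\|\boldsymbol U\|_F\}$, WMML satisfies*
$$M\le8E(\boldsymbol U)+C_{d,\varepsilon}F^\varepsilon\,\Gamma(F,k,L).$$

*Proof.* Fix the clean rounds of $\boldsymbol U$ and put $E=E(\boldsymbol U)$. Replace $\boldsymbol U$ by $2\boldsymbol U$ with its entries rounded toward zero to multiples of $1/(2d)$. Rounding moves each column by at most $1/2$, so the losses on these rounds remain zero. Now $\|\boldsymbol U\|_F\le2F$, and each column takes $O(\log2F)$ bits.

Consider a string $\pi$ that sets $\boldsymbol c=\boldsymbol u^{(L+1)}$, supplies the bit 1 exactly at clean mistakes, and supplies $\boldsymbol u^{(i)}$ when label $i$ is revealed. We choose $B,H\le2F$ and $\hat X$ below, with $O(\log 2F)$ bits per vector. If the expert makes $N$ clean mistakes, then (2) gives
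$$M\le8E+O\big((N+|\hat X|+1)\log2F\big).\tag{9}$$
A revealed label is correct on all clean rounds. Hence the clean mistakes reveal distinct labels, and $N\le L$.

Suppose round $t$ reveals a label $i$ with $\boldsymbol u^{(i)}\in\mathcal K$. Both $\boldsymbol w^{(i)}$ and $\boldsymbol u^{(i)}$ satisfy (1) on the earlier stored rounds. Their margins at round $t$ are at most 0 and at least 1, respectively. Some convex combination of them therefore gives $\boldsymbol v_t\in\mathcal K-\boldsymbol c$ with
$$\boldsymbol x_t^\top\boldsymbol v_t=0,\qquad|\boldsymbol x_s^\top\boldsymbol v_t|\ge1\quad\text{for all earlier stored }s.\tag{10}$$
In particular $\boldsymbol x_t\in\mathcal X$. We distinguish two cases.

1) *One of the first two terms attains $\Gamma$.* Take $\hat X=\varnothing$ and $H=B=\lceil F^{4/(d+4)}\rceil$. At most $4F^2/B^2$ labels have $\|\boldsymbol u^{(i)}\|>B$. By (10) and part 1 of Lemma 4, the others cause $O(B^{d/2+\varepsilon})$ revelations. Thus $N\lesssim\min\{L,F^{2d/(d+4)+\varepsilon}\}$.

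2) *The third term is strictly smallest.* Then $k<F^{2d/(d+4)}$. Take
   $$H=\lceil k^{2/d}\rceil,\qquad B=\big\lceil(F^2k^{-2/d})^{2/(d+2)}\big\rceil,$$
   so that $H\le B$. Call label $i$ *light* if $\|\boldsymbol u^{(i)}\|\le B$. A light label is *deep* if $\boldsymbol x_t^\top(\boldsymbol u^{(i)}-\boldsymbol c)\ge H$ on some clean round, and *shallow* otherwise.

   a) We first count deep labels. If some clean instance has $\boldsymbol x^\top\boldsymbol c<-B$, every light label is relevant to it, so there are at most $k$ of them. Otherwise every instance witnessing a deep label lies in $\mathcal X$, and part 2 of Lemma 4 applies. In either case,
   $$\#\{\text{deep labels}\}\lesssim k(B/H)^{(d-2)/2}.\tag{11}$$

   b) For shallow labels, apply part 3 of Lemma 4 to the clean instances in $\mathcal X$. Let $\hat X$ be the resulting $X_0$, rounded to accuracy $1/(B+\|\boldsymbol c\|)$. Every shallow $\boldsymbol u^{(i)}$ belongs to $\mathcal K$. Every $\boldsymbol v\in\mathcal K-\boldsymbol c$ has $\boldsymbol x^\top\boldsymbol v\le H+2\le3H$ on $X_0$, and hence $\boldsymbol x^\top\boldsymbol v\le7H$ on all clean instances in $\mathcal X$. By (10) and part 1 of Lemma 4, $O(HB^{(d-2)/2+\varepsilon})$ shallow labels are revealed.

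   Adding the three kinds of labels and the size of $\hat X$ gives
   $$N+|\hat X|\lesssim\frac{F^2}{B^2}+k\Big(\frac BH\Big)^{\frac{d-2}2}+HB^{\frac{d-2}2+\varepsilon}\lesssim F^\varepsilon\,k^{\frac8{d(d+2)}}F^{\frac{2(d-2)}{d+2}}.$$

Substituting into (9) and adjusting $\varepsilon$ completes the proof. □

*Remark.* If the learner reports scores $\pm1$ with threshold zero, then $\sum_t(\ell_{t,1}+\ell_{t,2})^2\le16M$. So Theorem 1 also bounds the cumulative squared loss studied in [1], using nonlinear scores. For bounds in terms of the comparator's losses, apply it to $2\boldsymbol U$ and use
$$E(2\boldsymbol U)\le\min\Big\{2\sum_t(\ell^*_{t,1}+\ell^*_{t,2}),\ 4\sum_t\big[(\ell^*_{t,1})^2+(\ell^*_{t,2})^2\big]\Big\}.$$

**Theorem 2.** *In the setting of Theorem 1, suppose that $E(\boldsymbol U)=0$. Then CPML satisfies both $M\le6F^2+2$ and*
$$M\le C_{d,\varepsilon}F^\varepsilon\min\Big\{L,\ F^{\frac{2d}{d+4}},\ k^{\frac4{d+2}}F^{\frac{2(d-2)}{d+2}}\Big\}.$$

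*Proof.* The first bound follows from the PAML bound quoted in Section I. We analyze the other two learners in turn.

1) *CP-I.* Suppose $G\ge F$. For every $\boldsymbol c$ within $1/2$ of $2\boldsymbol u^{(L+1)}$, the vectors $2\boldsymbol u^{(i)}$ satisfy (1), so $\Psi(\boldsymbol c)\le4G^2$. Every ellipsoid run then retains a ball of radius $1/2$, and the phase never ends. Hence all phases have $G\le2F$.

   A phase has at most $Q+1$ periods in which $\boldsymbol c$ is constant. Fix one, discard its last mistake, and put $B=G^{4/(d+4)}$. After each remaining mistake we have $\Psi\le4G^2$. Each $\|\boldsymbol w^{(i)}\|$ is nondecreasing during the period, and promotions concern distinct labels. So at most $4G^2/B^2$ promotions leave the promoted label with $\|\boldsymbol w^{(i)}\|>B$.

   For any other promotion, the old and new $\boldsymbol w^{(i)}$ both have norm at most $B$. A convex combination of them gives (10). By Lemma 4 there are $O(B^{d/2+\varepsilon})$ such promotions. Each promotion accounts for $O(Q)$ mistakes. Summing over periods and phases gives $O(F^{2d/(d+4)+\varepsilon}\log^22F)$ mistakes.

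2) *CP-II.* A label that is ever relevant causes $O(\log^22F)$ mistakes, and the other labels cause none. At most $L$ labels are ever relevant. By the argument for (11) with $H=1$, their number is also $\lesssim F^2/B^2+kB^{(d-2)/2}$ for every $B\ge1$. If $k\le F^2$, take $B=(F^2/k)^{2/(d+2)}$ to obtain the third term. If $k>F^2$, that term exceeds the second.

Adjusting $\varepsilon$ absorbs the logarithms. □

**Theorem 3.** *For each $d\ge2$ there are $c_d,F_d>0$ with the following property. Let $F\ge F_d$ and $k,L\ge1$. For any learner, possibly randomized, there is a sequence in $\mathbb R^d$ with $\|\boldsymbol x_t\|\le1$ and $|Y_t|\le k$, and a comparator with $\|\boldsymbol U\|_F\le F$ and $E(\boldsymbol U)=0$, such that $\mathbb E[M]\ge c_d\,\Gamma(F,k,L)$.*

*Proof.* Take integers $n\ge1$ and $1\le H\le n^2$. List the pairs $(h,p)\in\{1,\dots,H\}\times\{1,\dots,n\}^{d-2}$ in nondecreasing order of $h$. Keep the first $N=\min\{L,Hn^{d-2}\}$ of them, and draw independent uniform signs $\beta_1,\dots,\beta_N$. Define
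$$\boldsymbol x_t=\frac1{\sqrt d}\Big(\frac{p_t}n,\ \frac{h_t-\|p_t\|^2}{dn^2},\ 1\Big),\qquad\boldsymbol u^{(L+1)}=\sqrt d\,(0,0,1),$$
$$\boldsymbol u^{(i)}=\boldsymbol u^{(L+1)}+\sqrt d\,\big(4np_i,\ 2dn^2,\ \beta_i-2h_i-2\|p_i\|^2\big)\qquad(i\le N).$$
For $N<i\le L$ put $\boldsymbol u^{(i)}=0$. These labels are always irrelevant, with margin 1. We have $\|\boldsymbol x_t\|\le1$ and $\|\boldsymbol U\|_F^2\le C_dHn^{d+2}$. For $i\le N$,
$$\boldsymbol x_t^\top(\boldsymbol u^{(i)}-\boldsymbol u^{(L+1)})=2\big(h_t-h_i-\|p_t-p_i\|^2\big)+\beta_i.$$
This is an odd integer. Labeling by its sign therefore gives $E(\boldsymbol U)=0$.

The score is negative for $t<i$ and equals $\beta_i$ for $t=i$. Thus $\beta_t$ is independent of everything seen before prediction $t$, and some choice of signs forces $\mathbb E[M]\ge N/2$.

A relevant label must satisfy $\|p_t-p_i\|^2\le H-1$. Hence $|Y_t|\le H(2\sqrt{H-1}+1)^{d-2}$, which equals 1 for $H=1$ and is always at most $3^dH^{d/2}$. For a small constant $c'>0$ depending on $d$, choose
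$$H=\max\big\{1,\big\lfloor c'\min\{k^{2/d},F^{4/(d+4)}\}\big\rfloor\big\},\qquad n=\big\lfloor(F^2/(C_dH))^{1/(d+2)}\big\rfloor.$$
For large $F$ we obtain $H\le n^2$, $|Y_t|\le k$ and $\|\boldsymbol U\|_F\le F$. Finally,
$$Hn^{d-2}\gtrsim H^{\frac4{d+2}}F^{\frac{2(d-2)}{d+2}}\gtrsim\min\Big\{k^{\frac8{d(d+2)}}F^{\frac{2(d-2)}{d+2}},\ F^{\frac{2d}{d+4}}\Big\}.\qquad\square$$

## VI. EXPONENTS IN DIFFERENT PARAMETER SETTINGS

Table I lists the exponent of $F$ for separable data with arbitrarily many labels. CPML attains its last two rows up to an arbitrarily small $\varepsilon$, and Theorem 3 shows that they are optimal.

TABLE I
EXPONENT OF $F$ IN THE MISTAKE BOUND

| Setting | $d=2$ | $d=3$ | $d=4$ | $d=10$ | general $d$ |
|---|---|---|---|---|---|
| PAML bound [1] | 2 | 2 | 2 | 2 | 2 |
| $k$ unrestricted | 2/3 | 6/7 | 1 | 10/7 | $2d/(d+4)$ |
| $k$ bounded | 0 | 2/5 | 2/3 | 4/3 | $2(d-2)/(d+2)$ |

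The constant $C_{d,\varepsilon}$ comes from a compactness argument and is not explicit, so we claim no gain when $d$ grows with $F$. For nonseparable data, the improvement is in the norm term: our coefficient on the comparator's loss is larger than the best coefficients in [1]. We leave open whether the factor $F^\varepsilon$ can be made polylogarithmic, and whether the optimal dependence on intermediate $k$ can be attained in polynomial time.
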